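\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\NNbar}{\overline{\mathbb{N}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Wide Neural Networks with Bottlenecks Converge\\ by the Law of Large Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian neural network whose hidden layers all grow in width converges to a Gaussian process.
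Agrawal, Papamarkou and Hinkle showed that if some layers, the ``bottlenecks'', keep a fixed width, then the limit is a composition of Gaussian processes.
Their proof exchanges a limit with a composition, and for this it needs a central limit theorem that holds locally uniformly in the network inputs.
In this paper, we prove the same theorem without any central limit theorem.
We build the finite networks and their limit from one array of Gaussian vectors, so that a layer of width $H$ averages over $H$ of these vectors and a layer of infinite width takes an expectation.
The strong law of large numbers and dominated convergence then give almost sure convergence, by one induction step that serves wide layers and bottlenecks alike.
The argument also covers the nonlinear and discontinuous variants of the theorem, and it allows several bottlenecks to be widened at once.
\end{abstract}

\section{Introduction}

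Placing a Gaussian prior on the parameters of a neural network turns it into a random function, called a Bayesian neural network (BNN).
Much of what is known about these functions comes from the wide limit, in which a BNN tends to a Gaussian process (GP) known as its neural network Gaussian process (NNGP) \citep{neal1996,lee2018,matthews2018}.

Some architectures, autoencoders among them, have layers that are narrow by design.
These ``bottlenecks'' cut the network into subnetworks called ``components''.
\citet{agrawal2020} proved that when the layers inside the components grow and the bottlenecks stay fixed, the network converges to the composition of the NNGPs of its components.
They call this limit a ``bottleneck NNGP''.
The difficulty is that every component after the first receives an input that is random and changes with the widths.
They overcome it by reproving the NNGP limit uniformly on compact sets of inputs, and then justifying the exchange of limit and composition.

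In this paper, we give a short proof of their theorem that needs neither step.
On a finite set of inputs, all that one layer passes to the next is a covariance matrix $K$.
A layer of width $H$ updates this matrix by
\[
K\longmapsto \frac1H\sum_{j=1}^H \psi(K^{1/2}z_j)\quad (H<\infty),
\qquad\qquad
K\longmapsto \E\,\psi(K^{1/2}z)\quad (H=\infty),
\]
where $z,z_1,z_2,\ldots$ are independent standard Gaussian vectors and $\psi$ is a fixed continuous function.
This description is well known (Sec.~\ref{sec-prelim}).
We use it with the \emph{same} $z_j$ at every width, and we show that the update converges almost surely whenever $K$ and $H$ converge, whether the limit of $H$ is finite or infinite.
Once the vectors of the earlier layers are frozen, the matrices entering a layer form an ordinary convergent sequence.
It therefore makes no difference that an earlier bottleneck has made their limit random.
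And since a convergent sequence is bounded, no moment estimates have to be carried through the network.

The argument allows any convergent sequence of widths.
As a consequence, a bottleneck NNGP with any number of bottlenecks tends to an ordinary NNGP as the bottlenecks widen.
\citet{agrawal2020} proved this for one bottleneck and left the general case open.

\section{Preliminaries}
\label{sec-prelim}

In this section, we describe the earlier work on which the proof draws, and we define the models that appear in the theorem.

\subsection{Deep Gaussian processes}

A composition of independent GPs is called a deep Gaussian process (DGP) \citep{damianou2013}.
\citet{duvenaud2014} suggested that DGPs describe networks in which infinite layers alternate with finite ones, and \citet{agrawal2020} turned this into a limit theorem.
\citet{aitchison2021} observed that BNNs, DGPs and infinite networks with bottlenecks can all be written as random recursions on Gram matrices.
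Our Lemma~\ref{lem-rep} is a form of their observation.
\citet{pleiss2021} showed that a broad class of DGPs become GPs when their layers are widened one after another, and they suggested that the same holds when the layers are widened together.

\subsection{Wide neural networks as GPs}

\citet{neal1996} obtained the NNGP limit for one hidden layer from the central limit theorem.
\citet{lee2018} treated deep networks by widening the layers in turn.
\citet{matthews2018} widened them together, using the central limit theorem of \citet{blum1958} for exchangeable variables.

A second line of proofs starts from the fact that each layer is exactly Gaussian given the previous one.
It then suffices to show that the conditional covariance concentrates at a deterministic matrix.
\citet{novak2019} and \citet{hanin2023} do so for absolutely continuous nonlinearities with a growth bound on the derivative.
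For Lipschitz nonlinearities, \citet{basteri2024} obtain rates of convergence.
They couple Gaussian vectors through matrix square roots and split the error of a layer into an inherited part and a sampling part, and we use both devices.
Closest to our formulation is the work of \citet{bassetti2026}, who write the covariances as a Markov chain with the finite-width update displayed in the introduction.
They prove convergence in probability to a deterministic limit for continuous nonlinearities, with all hidden widths growing proportionally.
None of these statements allows a bottleneck.
At the other extreme, \citet{asao2022} widen only the last hidden layer and obtain a Gaussian mixture.

\subsection{BNNs, NNGPs and their compositions}

We keep the conventions of \citet{agrawal2020}.

\begin{definition}[Linear envelope condition]
A function $\phi:\RR\to\RR$ satisfies this condition if it is continuous and $|\phi(u)|\le C(1+|u|)$ for some constant $C$ and all $u\in\RR$.
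\end{definition}

\begin{definition}[BNN and NNGP]
The BNN from $\RR^M$ to $\RR^L$ with nonlinearity $\phi$ and hidden widths $H_1,\ldots,H_D$ is the random function $f^{(D+1)}=(f^{(D+1)}_i)_{i=1}^L$ given by
\[
f^{(1)}_i(x)=b^{(1)}_i+\sum_{j=1}^M w^{(1)}_{ij}x_j,
\qquad
f^{(\mu+1)}_i(x)=b^{(\mu+1)}_i+\sum_{j=1}^{H_\mu} w^{(\mu+1)}_{ij}\phi\big(f^{(\mu)}_j(x)\big).
\]
The parameters $b^{(\mu)}_i\sim\calN(0,v_b^{(\mu)})$ and $w^{(\mu)}_{ij}\sim\calN(0,v_w^{(\mu)}/H_{\mu-1})$ are independent, with $H_0=1$.
The hyperparameters $v_b^{(\mu)},v_w^{(\mu)}\ge0$ do not depend on the widths.

The associated NNGP is the $\RR^L$-valued process whose coordinates are independent centered GPs with kernel $k^{(D+1)}$, where
\begin{align}
k^{(1)}(x_1,x_2)&=v_b^{(1)}+v_w^{(1)}\,x_1\cdot x_2, \label{eq-k1}\\
k^{(\mu+1)}(x_1,x_2)&=v_b^{(\mu+1)}+v_w^{(\mu+1)}\E[\phi(u_1)\phi(u_2)], \label{eq-kmu}
\end{align}
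and $(u_1,u_2)$ is centered Gaussian with $\E[u_su_t]=k^{(\mu)}(x_s,x_t)$.
\end{definition}

Processes are composed on the product of their probability spaces, so the factors of a composition are independent.
For the composition to be a random variable, each factor is understood to be jointly measurable in the input and the sample point (see Remark~\ref{rem-meas}).
A process restricted to a countable set $\calX$ of inputs is viewed as a random element of $(\RR^L)^{\calX}$ with the product topology.

\section{The bottleneck NNGP theorem}

In this section, we state the theorem and its variants, derive a consequence for wide bottlenecks, and compare our proof with the other available routes.

\subsection{Statement of main theorem}

\begin{theorem}[Bottleneck NNGP theorem, \citealp{agrawal2020}]
\label{thm-main}
Fix positive integers $B_0=M,B_1,\ldots,B_D=L$ and a nonlinearity $\phi$ satisfying the linear envelope condition.
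For $d=1,\ldots,D$ and $n\in\NN$, let $F^{(d)}[n]$ be a BNN from $\RR^{B_{d-1}}$ to $\RR^{B_d}$ with nonlinearity $\phi$ and $D_d$ hidden layers, whose widths $H^{(d)}_\mu[n]$ increase strictly with $n$.
Let $F^{(d)}$ be the associated NNGP.
Then for every countable $\calX\subset\RR^M$,
\[
F^{(D)}[n]\circ\cdots\circ F^{(1)}[n]\ \longrightarrow\ F^{(D)}\circ\cdots\circ F^{(1)}
\]
in distribution in $(\RR^L)^{\calX}$ as $n\to\infty$.
\end{theorem}

\begin{remark}[Nonlinear bottleneck]
\label{rem-nonlin}
The conclusion persists if the map $u\mapsto\phi(u)/\sqrt{B_d}$ is applied coordinatewise at the $d$-th bottleneck, for $d=1,\ldots,D-1$, both in the networks and in the limit.
\end{remark}

\begin{remark}[Discontinuous nonlinearity]
\label{rem-discont}
In place of continuity, it is enough that $\phi$ be Borel and continuous almost everywhere, provided that $\phi$ is continuous at $0$ or the bias variances are positive.
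\end{remark}

\begin{remark}[Growth conditions]
\label{rem-growth}
The widths need only tend to infinity.
The linear bound on $\phi$ may be relaxed to $|\phi(u)|\le C_\eps e^{\eps u^2}$ for every $\eps>0$.
\end{remark}

Remarks~\ref{rem-nonlin} and~\ref{rem-discont} are also due to \citet{agrawal2020}.
The theorem and all three remarks are proved in Appendix~\ref{app-main}.
The case $D=1$ is the theorem of \citet{matthews2018}, which our proof recovers and does not assume.

\subsection{Correspondence to the no-bottleneck NNGP}

With the scaling of Remark~\ref{rem-nonlin}, a bottleneck differs from the other hidden layers only in its width, so the same argument lets it grow too.

\begin{corollary}[Several wide bottlenecks]
\label{cor-wide}
In the setting of Remark~\ref{rem-nonlin}, let $G[n]$ be the bottleneck NNGP with bottleneck widths $B_1[n],\ldots,B_{D-1}[n]$, which tend to infinity at arbitrary rates.
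Let $G$ be the NNGP with $D_1+\cdots+D_D+D-1$ hidden layers and the same hyperparameters, layer by layer.
Add independent $\calN(0,v)$ noise, $v\ge0$, to every output of these processes.
\begin{enumerate}[label=(\alph*)]
\item On every countable set of inputs, $G[n]\to G$ in distribution.
\item If $v>0$, then on every finite set of inputs the density of $G[n]$ converges pointwise to the density of $G$.
\end{enumerate}
\end{corollary}

The case $D=2$ is the wide bottleneck correspondence of \citet{agrawal2020}.
For DGPs with NNGP components, part~(a) is the simultaneous limit suggested by \citet{pleiss2021}.
The proof is in Appendix~\ref{app-wide}.

\subsection{Comparison with other proofs}

The original proof is the only one of the full statement that we know.
It has eleven lemmas and two corollaries.
It relies on the theorem of \citet{matthews2018}, the exchangeable central limit theorem, uniform integrability derived from eighth moments, and the equivalence of continuous and locally uniform convergence in distribution.

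A later route is to prove that each component converges in a space of continuous functions \citep{bracale2021,hanin2023} and then use the continuity of composition.
This needs a finite-dimensional limit theorem and a tightness estimate besides.
These function-space theorems also assume that $\phi$ is Lipschitz or absolutely continuous, so they yield only part of Thm.~\ref{thm-main}.
The finite-dimensional results of \citet{novak2019} and \citet{bassetti2026} concern one component at fixed inputs, and quoting them would leave the exchange of limit and composition still to be justified.

The proof below does not treat the convergence of a component and the passage through a bottleneck as separate problems.
Both are handled by Lemma~\ref{lem-avg}, whose proof is one triangle inequality.

\section{Conclusion}

On a finite set of inputs, BNNs, NNGPs and bottleneck NNGPs belong to one family indexed by a vector of widths, each finite or infinite.
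We have shown that the law of the output is continuous in this vector.
Theorem~\ref{thm-main} and Cor.~\ref{cor-wide} are two instances of that continuity.
The method depends on the weights being Gaussian, as they are in the theorem.
Like the original proof, it gives no rate and no convergence in a space of continuous functions.

\appendix

\section{Standard facts on convergence}
\label{app-facts}

Besides the strong law of large numbers, dominated convergence and Fubini's theorem, we use two facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{fact-fdd} For countable $\calX$, random elements of $(\RR^L)^{\calX}$ converge in distribution if all their finite-dimensional marginals do \citep[Sec.~2]{billingsley1999}.
\item\label{fact-sqrt} The square root is continuous on symmetric positive semidefinite (PSD) matrices, singular ones included.
Indeed, if $K_n\to K$, then $(K_n^{1/2})$ is bounded, and each of its limit points is a PSD square root of $K$, hence equals $K^{1/2}$.
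\end{enumerate}

\section{The bottleneck NNGP theorem}
\label{app-main}

The plan is as follows.
We define a random output $Y(h)$ for every vector $h$ of finite or infinite widths, all on one probability space.
Lemma~\ref{lem-rep} shows that $Y(h)$ has the law of the corresponding model.
Lemma~\ref{lem-avg} passes to the limit in one layer, and Lemma~\ref{lem-cont} applies it to the layers in order.

\subsection{Notation}

Fix inputs $x_1,\ldots,x_T\in\RR^M$.
Number the hidden layers of the composed network $1,\ldots,m$, counting the bottlenecks, and let the output be layer $m+1$.
Write $h=(h_1,\ldots,h_m)$ for the hidden widths, and put $h_{m+1}=L$.
For a bottleneck NNGP, we set $h_\ell=\infty$ at every layer inside a component.
Thus $h\in\NNbar^m$, where $\NNbar=\{1,2,\ldots\}\cup\{\infty\}$.

In a finite network, let $y^{(\ell)}_j\in\RR^T$ list the preactivations of neuron $j$ of layer $\ell$ at the $T$ inputs.
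With $\one$ the vector of ones and scalar functions acting coordinatewise,
\begin{equation}
\label{eq-layer}
y^{(\ell+1)}_i=b_i\one+\sum_{j=1}^{h_\ell}w_{ij}\,\sigma_\ell\big(y^{(\ell)}_j\big),
\qquad b_i\sim\calN(0,a_\ell),\quad w_{ij}\sim\calN(0,c_\ell/h_\ell).
\end{equation}
Here, in terms of the hyperparameters $v_b,v_w$ of layer $\ell+1$,
\begin{equation}
\label{eq-table}
(a_\ell,c_\ell,\sigma_\ell)=
\begin{cases}
(v_b,\ v_w,\ \phi)&\text{if layer $\ell$ is inside a component,}\\
(v_b,\ Bv_w,\ \mathrm{id})&\text{if layer $\ell$ is a bottleneck of width $B$.}
\end{cases}
\end{equation}
These triples do not depend on $n$.
For $u\in\RR^T$, put
\[
\psi_\ell(u)=a_\ell\one\one^\top+c_\ell\,\sigma_\ell(u)\sigma_\ell(u)^\top .
\]
This function is continuous, takes PSD values, and satisfies $\|\psi_\ell(u)\|\le C'(1+\|u\|^2)$ for a constant $C'$.

Let $z^{(\ell)}_j$, for $1\le\ell\le m+1$ and $j\ge1$, be independent with law $\gamma=\calN(0,I_T)$.
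For a $\gamma$-integrable function $g$, define the averages
\[
A^{(\ell)}_Hg=\frac1H\sum_{j=1}^Hg\big(z^{(\ell)}_j\big)\quad(H<\infty),
\qquad
A^{(\ell)}_\infty g=\int g\,\mathrm{d}\gamma .
\]
Let $K_1=(k^{(1)}(x_s,x_t))_{s,t=1}^T$ be given by Eq.~\eqref{eq-k1} for the first component.
For $h\in\NNbar^m$, set $K_1(h)=K_1$ and
\begin{equation}
\label{eq-chain}
K_{\ell+1}(h)=A^{(\ell)}_{h_\ell}\Big[z\mapsto\psi_\ell\big(K_\ell(h)^{1/2}z\big)\Big],
\qquad
Y(h)=\Big(K_{m+1}(h)^{1/2}z^{(m+1)}_i\Big)_{i=1}^L .
\end{equation}
Each $K_\ell(h)$ is PSD and is a measurable function of the vectors $z^{(k)}_j$ with $k<\ell$.

\subsection{Main lemmas and theorem}

The first lemma rewrites the definitions and involves no limit.

\begin{lemma}[Common representation]
\label{lem-rep}
If a composition of BNNs or a bottleneck NNGP has width vector $h$, then its outputs at $x_1,\ldots,x_T$ have the same joint law as $Y(h)$.
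\end{lemma}

\begin{proof}
Call layer $\ell$ finite if $h_\ell<\infty$.
The following rule determines a joint law for the vectors $y^{(\ell)}_j$ of the finite layers, the output layer included.
Given the earlier finite layers, $y^{(\ell)}_1,\ldots,y^{(\ell)}_{h_\ell}$ are independent with law $\calN(0,K_\ell)$, where $K_\ell$ is computed from $K_1$ by
\begin{equation}
\label{eq-rule}
K_{\ell+1}=
\begin{cases}
h_\ell^{-1}\sum_{j=1}^{h_\ell}\psi_\ell\big(y^{(\ell)}_j\big)&\text{if }h_\ell<\infty,\\[2pt]
\E_{u\sim\calN(0,K_\ell)}\,\psi_\ell(u)&\text{if }h_\ell=\infty.
\end{cases}
\end{equation}
By Eq.~\eqref{eq-chain}, the vectors $y^{(\ell)}_j=K_\ell(h)^{1/2}z^{(\ell)}_j$ obey this rule.
We check that both models obey it too.

In a composition of BNNs, the neurons of the first layer are independent with law $\calN(0,K_1)$.
Given layers $1,\ldots,\ell$, the vectors in Eq.~\eqref{eq-layer} are linear in disjoint sets of independent centered Gaussian parameters.
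So they are independent and centered Gaussian, and their covariance is the first case of Eq.~\eqref{eq-rule}.

In a bottleneck NNGP, the finite layers are the outputs of the components.
A component is independent of those before it, so after conditioning on them we may treat its $T$ inputs as fixed.
Its output coordinates are then independent and centered Gaussian, with covariance given by Eqs.~\eqref{eq-k1}--\eqref{eq-kmu} at these inputs.
Equation~\eqref{eq-k1} gives $K_1$ for the first component.
For a component fed by bottleneck layer $\ell$, it gives $v_b\one\one^\top+v_w\sum_jy^{(\ell)}_j(y^{(\ell)}_j)^\top$, which is the first case of Eq.~\eqref{eq-rule}.
Each use of Eq.~\eqref{eq-kmu} is the second case, read entry by entry.
\end{proof}

The next lemma is a dominated convergence theorem for the averages $A_H=A^{(\ell)}_H$ of one layer.
The use of a tail supremum in its proof is classical in ergodic theory \citep{maker1940,breiman1957}.

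\begin{lemma}[Dominated convergence for averages]
\label{lem-avg}
Let $g_n,g:\RR^T\to\RR$ be nonrandom Borel functions such that $g_n\to g$ $\gamma$-almost everywhere and $\sup_n|g_n|$ is $\gamma$-integrable.
If $H_n\to H$ in $\NNbar$, then $A_{H_n}g_n\to A_Hg$ almost surely.
\end{lemma}

\begin{proof}
For any one integrable function $r$, we have $A_{H_n}r\to A_Hr$ almost surely.
If $H=\infty$, this is the strong law of large numbers, and otherwise $H_n=H$ eventually.
Apply this to $g$ and to each of the integrable functions $r_N=\sup_{n\ge N}|g_n-g|$.
Since
\[
|A_{H_n}g_n-A_Hg|\le A_{H_n}r_N+|A_{H_n}g-A_Hg|\qquad\text{for }n\ge N,
\]
we get, almost surely, $\limsup_n|A_{H_n}g_n-A_Hg|\le A_Hr_N$ for every $N$.
Now $r_N\downarrow0$ $\gamma$-almost everywhere.
Hence $A_Hr_N\to0$ almost surely, by dominated convergence if $H=\infty$ and term by term otherwise.
\end{proof}

\begin{lemma}[Continuity in the widths]
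\label{lem-cont}
If $h[n]\to h$ in $\NNbar^m$, then almost surely $K_\ell(h[n])\to K_\ell(h)$ for all $\ell\le m+1$, and $Y(h[n])\to Y(h)$.
\end{lemma}

\begin{proof}
We use induction on $\ell$.
The matrix $K_1$ does not depend on the widths.
Suppose that $K_\ell(h[n])\to K_\ell(h)$ almost surely, and fix values of the vectors $z^{(k)}_j$, $k<\ell$, for which this convergence holds.
The matrices $S_n=K_\ell(h[n])^{1/2}$ and $S=K_\ell(h)^{1/2}$ are now nonrandom, and $S_n\to S$ by~\ref{fact-sqrt}.
In particular, $s=\sup_n\|S_n\|$ is finite.
For every $z\in\RR^T$,
\begin{equation}
\label{eq-hyp}
\psi_\ell(S_nz)\to\psi_\ell(Sz)
\qquad\text{and}\qquad
\sup_n\|\psi_\ell(S_nz)\|\le C'(1+s^2\|z\|^2).
\end{equation}
The bound is $\gamma$-integrable, so Lemma~\ref{lem-avg} applies to each matrix entry.
It gives $K_{\ell+1}(h[n])\to K_{\ell+1}(h)$ for almost all values of $(z^{(\ell)}_j)_{j\ge1}$.
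These vectors are independent of the ones we fixed, so Fubini's theorem completes the induction.
The convergence of $Y(h[n])$ follows from the case $\ell=m+1$ and~\ref{fact-sqrt}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm-main}]
The width vector $h[n]$ of the $n$-th network converges in $\NNbar^m$ to the width vector $h$ of the bottleneck NNGP.
By Lemma~\ref{lem-cont}, $Y(h[n])\to Y(h)$ almost surely, and hence in distribution.
By Lemma~\ref{lem-rep}, this is the convergence of the marginals at $x_1,\ldots,x_T$.
These inputs were arbitrary, so~\ref{fact-fdd} gives the theorem.
\end{proof}

\begin{proof}[Proof of Remarks~\ref{rem-nonlin}--\ref{rem-growth}]
For Remark~\ref{rem-nonlin}, use the first case of Eq.~\eqref{eq-table} at the bottlenecks as well.
In Lemma~\ref{lem-rep}, Eq.~\eqref{eq-k1} then gives $v_b\one\one^\top+v_wh_\ell^{-1}\sum_j\phi(y^{(\ell)}_j)\phi(y^{(\ell)}_j)^\top$, which is again the first case of Eq.~\eqref{eq-rule}.
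The rest is unchanged.

For Remark~\ref{rem-discont}, continuity of $\phi$ was used only for the limit in Eq.~\eqref{eq-hyp}, and Lemma~\ref{lem-avg} needs that limit only for $\gamma$-almost every $z$.
Under $\gamma$, the coordinate $(Sz)_t$ is centered Gaussian with variance $K_\ell(h)_{tt}$, which is at least the bias variance of layer $\ell$.
If $K_\ell(h)_{tt}>0$, then $(Sz)_t$ almost surely avoids the null set of discontinuities of $\phi$.
Otherwise $(Sz)_t=0$ and a bias variance vanishes, so $\phi$ is continuous at $0$ by assumption.

For Remark~\ref{rem-growth}, monotonicity of the widths was used only to obtain $h[n]\to h$.
Under the weaker bound on $\phi$, the bound in Eq.~\eqref{eq-hyp} becomes $C'_\eps\exp(2\eps s^2\|z\|^2)$.
This is $\gamma$-integrable once $4\eps s^2<1$.
The same estimate shows that the integrals defining the kernels are finite.
\end{proof}

\begin{remark}[Measurable versions]
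\label{rem-meas}
The statement of Thm.~\ref{thm-main} presupposes that an NNGP $F$ has a jointly measurable version.
For completeness, here is one.
By Eq.~\eqref{eq-hyp} and dominated convergence, the step~\eqref{eq-kmu} preserves continuity of the kernel, so $F$ is continuous in mean square.
Let $\pi_k$ round inputs to a grid fine enough that $\E\|F(\pi_kx)-F(x)\|^2\le2^{-k}$ whenever $\|x\|\le k$.
Then $F(\pi_kx)\to F(x)$ almost surely for each $x$, and $\lim_kF(\pi_kx)$, set to $0$ where it does not exist, is jointly measurable.
Lemma~\ref{lem-rep} holds for every jointly measurable version.
\end{remark}

\section{Correspondence to the no-bottleneck NNGP}
\label{app-wide}

\begin{proof}[Proof of Cor.~\ref{cor-wide}]
In the setting of Remark~\ref{rem-nonlin}, no $\psi_\ell$ depends on the widths.
By Lemma~\ref{lem-rep}, the noiseless outputs of $G[n]$ and $G$ at $x_1,\ldots,x_T$ have the laws of $Y(h[n])$ and $Y(h)$, where $h[n]\to h=(\infty,\ldots,\infty)$.
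Add the same independent noise to all of these.
Part~(a) then follows from Lemma~\ref{lem-cont} and~\ref{fact-fdd}.

For part~(b), write $\calN(y;0,\Sigma)$ for the Gaussian density.
The density of $G[n]$ at $(y_1,\ldots,y_L)\in(\RR^T)^L$ is
\[
\E\prod_{i=1}^L\calN\big(y_i;0,K_{m+1}(h[n])+vI_T\big),
\]
and that of $G$ is the same expression with $h$ in place of $h[n]$.
The product is a continuous function of the PSD matrix $K_{m+1}$ and is at most $(2\pi v)^{-TL/2}$.
Lemma~\ref{lem-cont} and dominated convergence give the claim.
\end{proof}

\end{document}
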